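\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}[defn]{Assumption}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ex}[defn]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xo}{X_{\mathrm{obs}}}
\newcommand{\Xb}{X_{\mathrm{obs}}^{b}}
\newcommand{\Ks}{K_{\mathrm{safe}}}
\newcommand{\rbar}{\overline{r}}
\newcommand{\bbar}{\overline{b}}
\newcommand{\wind}{\operatorname{wind}}
\newcommand{\conv}{\operatorname{conv}}

\title{Safety of discretized obstacles for convex planar robots:\\ a corrected statement with a short winding-number proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To plan in real time, Reachability-based Trajectory Design (RTD) replaces a static polygonal obstacle by finitely many points on the boundary of a buffered copy.
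The main geometric theorem of Kousik, Vaskov, Bu, Johnson-Roberson, and Vasudevan asserts that a convex planar robot which avoids these points also avoids the obstacle.
This paper gives a short proof of a corrected form of that theorem.
The directions from the robot to the sample points have a winding number, which stays constant as long as no sample point is touched.
The number is $0$ at the start and would be $1$ in a collision.
We assume that the sample spacings obey two bounds determined by the footprint and the buffer.
We also assume that the robot starts clear of the buffered obstacle; being clear of the obstacle itself suffices if the footprint contains a disk of the buffer radius.
A correction is needed, because we exhibit a footprint for which the printed theorem is false.
Nothing is lost by it: for every footprint and buffer for which the printed guarantee holds for all obstacles and motions, that guarantee is a special case of ours.
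This includes rectangles and disks with their published spacings.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mobile robot that replans as it moves has little time to check each plan for collisions.
Reachability-based Trajectory Design (RTD) \cite{rtd} makes this check fast by buffering each obstacle, sampling the buffered boundary, and constraining the robot to miss the samples.
The resulting plan is \emph{safe} only if the robot cannot reach the obstacle by slipping between samples, however it translates and rotates.
This guarantee is Theorem 68 of \cite{rtd}, which we call the \emph{printed theorem}.
The main \textbf{contribution} of the present paper is a short proof of this guarantee for convex robots among static polygons, after two necessary corrections to its hypotheses.

This section reviews the literature (Section \ref{sec:related}), outlines the argument (Section \ref{sec:method}), lists the results (Section \ref{sec:contrib}), and fixes notation (Section \ref{sec:notation}).

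\subsection{Related Work}\label{sec:related}

Two classes of arguments bear on the problem: those that study a single gap, and those that study a closed chain of gaps.

\subsubsection{Single-Gap Methods}
Strang \cite{strang} showed that the width of a planar convex body decides whether it can pass through a gap in a wall.
Halperin, Sharir, and Yehuda \cite{sofa} study spatial versions of this question, in part with winding numbers.

Kousik et al.\ \cite[Appendix D]{rtd} start from Strang's theorem.
They bound the penetration depth over all motions through a gap, prove two lemmas on parallel chords, and optimize over motions twice more to obtain spacings for segments and arcs.
They then apply these bounds to each gap separately.
Later work on RTD invokes the resulting theorem \cite[Lemma 18]{dynamic}, and we know of no other proof of it for general convex footprints.
This approach yields explicit spacings, but it must follow the robot's passage through each gap, including the side from which the robot entered.

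\subsubsection{Caging Methods}
Caging asks whether a finite set of fingers prevents an object from escaping to infinity.
Wang and Kumar \cite{wang} use this condition for multi-robot transport, and Vongmasa and Sudsang \cite{coverage} compute the largest finger spacing through which a polygon cannot pass.
Aceituno-Cabezas, Dai, and Rodriguez \cite{caging} certify a cage by a loop of configuration-space obstacles that encloses the object's position and persists under rotation.
These methods treat all gaps at once, but their goal is to prevent escape, whereas RTD must also limit partial penetration.

\subsection{Proposed Method}\label{sec:method}

\subsubsection{Proposed Method in Context}
The buffer-and-sample construction, and the use of separate spacings for segments and arcs, are due to \cite{rtd}.
The role of the width goes back to \cite{strang}, and the idea of a loop that persists during a motion comes from caging.
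What we add is a particular invariant, built from nearest-point directions, that also detects partial penetration.
With it, the motion enters the proof only through the fact that a continuous integer is constant.
We use neither Strang's theorem nor any penetration or chord lemma of \cite{rtd}.

\subsubsection{Proposed Method Overview}
Join consecutive samples to form a polygonal fence.
At each sample, draw the vector to it from the nearest point of the robot, and count the turns these vectors make along the fence.
Consecutive vectors are never opposite, since the robot would then fit between two parallel lines that are too close together.
So the count is constant during a motion.
By an angle sum, it equals the winding number of the fence about any point of the robot that does not poke through a gap.
The spacings ensure that a point poking through a gap cannot lie in the obstacle.

\subsection{Contributions}\label{sec:contrib}

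\textbf{First}, we prove safety for any compact convex footprint with nonempty interior, any finite union of polygons, and any buffer $b>0$ (Theorem \ref{thm:main}).
The hypotheses are the spacing bounds \eqref{eq:spacing} and one of two starting conditions.
\textbf{Second}, we show that the printed theorem is false in general: its arc spacing can be too large, and its starting condition can be too weak (Example \ref{ex:counter}).
So we do not prove it verbatim.
\textbf{Third}, we show that Theorem \ref{thm:main} contains the printed guarantee for every footprint and buffer for which that guarantee holds for all obstacles and motions (Corollary \ref{cor:full}).
In particular, the rectangular and circular robots of \cite{rtd} need no change.

\subsection{Organization and Notation}\label{sec:notation}

\subsubsection{Paper Structure}
Section \ref{sec:models} describes the robot and obstacle.
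Section \ref{sec:safety} states the safety theorem, and Section \ref{sec:compare} compares it with the printed theorem.
Appendix \ref{app:safety} contains the entire proof of the safety theorem.
Appendix \ref{app:compare} is needed only for the comparison and the examples.

\subsubsection{Notation}
We work in $\R^2$, with Euclidean norm $|\cdot|$ and point-to-set distance $d$.
The segment from $p$ to $q$ is $[p,q]$.
A set $A$ has boundary $\partial A$, complement $A^C$, and convex hull $\conv A$.
Disks and triangles are closed.
If $u$ and $v$ are nonzero and do not point in opposite directions, $\angle(u,v)\in(-\pi,\pi)$ is the signed angle from $u$ to $v$.

\section{Robot and Obstacle Models}\label{sec:models}

This section recalls the setting of \cite[Section 6]{rtd}: first the robot, then the obstacle and its samples, and finally the trajectory parameters.

\subsection{Robot Geometry}

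\begin{assum}\label{ass:robot}
The \emph{footprint} $X_0\subset\R^2$ is compact and convex with nonempty interior.
Its \emph{width} $\rbar$ is the least width of a closed strip that contains it.
A \emph{placement} is a set $RX_0$ with $R\in\mathsf{SE}(2)$.
A \emph{motion} is a family $B_t=R_tX_0$, $t\in[0,T]$, where $R_t$ is continuous in $t$ and $R_0$ is the identity.
\end{assum}

We use one standard fact about a compact convex set $B$ \cite[Section 1.2]{schneider}.
Each point $p$ has a unique nearest point $P_B(p)\in B$, the map $P_B$ is continuous, and $\langle y-P_B(p),\,p-P_B(p)\rangle\le0$ for all $y\in B$.
So the vector $\nu_B(p)=p-P_B(p)$ satisfies
\begin{equation}\label{eq:sep}
\langle p-y,\ \nu_B(p)\rangle>0\qquad\text{for all }p\notin B\text{ and }y\in B.
\end{equation}

\subsection{Obstacle Geometry}

\begin{assum}\label{ass:obs}
The \emph{obstacle} $\Xo$ is a static, finite union of compact polygons, which need not be convex.
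For a \emph{buffer} $b>0$, the \emph{buffered obstacle} is $\Xb=\{x: d(x,\Xo)\le b\}$.
\end{assum}

Every point of $\partial\Xb$ is at distance exactly $b$ from $\Xo$.
This boundary consists of finitely many segments and arcs, and each arc has radius $b$ and is centered at a vertex of $\Xo$ \cite[Section 9.2]{fogel}.
Direct these pieces so that $\Xb$ is on their left.
As for any compact region with such a boundary, they join into closed curves whose total winding number is $1$ about interior points and $0$ about exterior points.

\begin{defn}\label{def:Xp}
Let $r,a>0$.
An \emph{$(r,a)$-discretization} is a finite set $X_p\subset\partial\Xb$ that contains the ends of all pieces, cuts the segments into parts of length at most $r$, and cuts the arcs into parts of arclength at most $a$.
These parts are the \emph{gaps}.
\end{defn}

\noindent This is the set built by \cite[Algorithm 1]{rtd}, which samples an arc of length at most $a$ only at its ends.

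\subsection{Trajectory Parameters}

\begin{defn}\label{def:K}
Each \emph{trajectory parameter} $k\in K$ determines a set of motions that the robot may perform, and a \emph{reachable set} $F_k\subset\R^2$ containing every placement in those motions.
The set $\Ks$ consists of those $k$ for which none of these motions meets $\Xo$.
For $Y\subset\R^2$, let $\pi_K(Y)=\{k\in K: F_k\cap Y\neq\emptyset\}$.
\end{defn}

\noindent The set $F_k$ may be an outer approximation, such as the polynomial superlevel set that RTD computes.
To phrase their theorem, Kousik et al.\ identify $\pi_K(\Xo)$ with $\Ks^C$ \cite[Section 6.2]{rtd}.
This identification holds when $F_k$ is exactly the region swept by the motions.

\section{Safety of the Discretized Obstacle}\label{sec:safety}

This section states the main result, Theorem \ref{thm:main}.
We bound the spacings (Section \ref{sec:spacing}), construct the invariant (Section \ref{sec:invariant}), and combine the two (Section \ref{sec:main}).
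The proofs are in Appendix \ref{app:safety}.
A reader who only wants to apply the result can read Definition \ref{def:funnel}, Theorem \ref{thm:main}, and Examples \ref{ex:rect} and \ref{ex:disk}.

\subsection{Bounding the Spacings}\label{sec:spacing}

We describe a robot poking through a gap by a static picture, shown in Figure \ref{fig:funnel}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\filldraw[fill=gray!20] (1.05,1.3)--(0.35,0.3)--(-0.2,-1.3)--(2.2,-1.2)--(1.8,0.1)--cycle;
\draw[thick] (0,0)--(2,0)--(1,3)--cycle;
\draw[dashed] (0,0)--(-0.55,-1.65) (2,0)--(2.55,-1.65);
\fill (0,0) circle (1.8pt) node[left] {$p$};
\fill (2,0) circle (1.8pt) node[right] {$q$};
\fill (1,3) circle (1.8pt) node[above] {$w$};
\fill (1,0.8) circle (1.8pt) node[below] {$z$};
\node at (1,-0.7) {$B$};
\end{tikzpicture}
\caption{A funnel for the placement $B$, with mouth $[p,q]$ and an inserted point $z$.}
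\label{fig:funnel}
\end{figure}

\begin{defn}\label{def:funnel}
A \emph{funnel} for a placement $B$ is a nondegenerate triangle $\Delta=pqw$ such that $B$ lies in the open angular region $\Omega$ between the rays from $w$ through $p$ and $q$.
Its \emph{mouth} is $[p,q]$, and the points of $B\cap\Delta$ are \emph{inserted}.
Taking infima over all funnels, define
\begin{align*}
r_*&=\inf\big\{|p-q| : \text{some inserted point $z$ has } d(z,[p,q])\ge b\big\},\\
c_*&=\inf\big\{|p-q| : \text{some inserted point $z$ has } d(z,\{p,q\})\ge b\big\}.
\end{align*}
\end{defn}

\noindent These numbers depend only on $X_0$ and $b$.

\begin{lem}\label{lem:spacing}
We have $0<c_*\le r_*\le\rbar$, and neither infimum is attained.
\end{lem}

We bound the straight gaps by $r_*$ and the chords of the curved gaps by $c_*$:
\begin{equation}\label{eq:spacing}
0<r\le r_*,\qquad 0<a<\pi b,\qquad 2b\sin\frac{a}{2b}\le c_*.
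\end{equation}
The last inequality holds whenever $a\le c_*$.

\subsection{Constructing the Invariant}\label{sec:invariant}

\begin{defn}\label{def:fence}
The \emph{link} of a gap running from $p$ to $q$ is the directed segment $[p,q]$.
The links form closed polygons, which we call the \emph{fence}.
For a point $z$ on no link, and for a placement $B$ that misses $X_p$, put
\[
\wind(z)=\frac1{2\pi}\sum_{[p,q]}\angle(p-z,\,q-z),
\qquad
N(B)=\frac1{2\pi}\sum_{[p,q]}\angle\big(\nu_B(p),\,\nu_B(q)\big),
\]
where both sums run over the links.
\end{defn}

\noindent The first quantity is the usual winding number of the fence about a point.
The next lemma shows that the second acts as a winding number about the whole robot.

\begin{lem}\label{lem:invariant}
Suppose every link has length at most $\rbar$, and let $B$ be a placement that misses $X_p$.
\begin{enumerate}
\item[(i)] $N(B)$ is a well-defined integer, and $N$ is constant along any motion that misses $X_p$.
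\item[(ii)] If $z\in B$ lies on no link, and is inserted in no funnel for $B$ whose mouth is a link, then $N(B)=\wind(z)$.
\end{enumerate}
\end{lem}

\subsection{Proving Safety}\label{sec:main}

\begin{thm}\label{thm:main}
Let $X_0$, $\Xo$, and $b$ be as in Assumptions \ref{ass:robot} and \ref{ass:obs}, and let $X_p$ be an $(r,a)$-discretization satisfying \eqref{eq:spacing}.
Suppose that one of the following holds:
\begin{enumerate}
\item[(S1)] $X_0\cap\Xb=\emptyset$;
\item[(S2)] $X_0\cap\Xo=\emptyset$, and $X_0$ contains a disk of radius $b$.
\end{enumerate}
Then every motion that misses $X_p$ also misses $\Xo$.
Consequently $\pi_K(X_p)^C\subseteq\Ks$.
Under the identification $\pi_K(\Xo)=\Ks^C$, this reads $\pi_K(X_p)\supseteq\pi_K(\Xo)$.
\end{thm}

\noindent The proof applies Lemma \ref{lem:invariant}(ii) twice: to a point of $X_0$ outside $\Xb$, which gives $N=0$, and to a supposed point of collision, which gives $N=1$.
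Next, we check that these hypotheses give nothing away.

\section{Comparison with the Printed Theorem}\label{sec:compare}

This section recalls the printed spacings (Section \ref{sec:printed}), shows that Theorem \ref{thm:main} covers them whenever they are safe (Section \ref{sec:sharp}), and treats three footprints (Section \ref{sec:examples}).
The longer proofs are in Appendix \ref{app:compare}.

\subsection{The Printed Spacings}\label{sec:printed}

The following restates the programs of \cite[Appendix D]{rtd}.

\begin{defn}\label{def:printed}
Fix a segment $I$ of length $\rbar$.
Move the robot continuously from one side of the line through $I$, so that it meets this line only within $I$ and touches neither end of $I$ before the final time.
The \emph{depth} of the final placement is the greatest distance by which it extends beyond the line, and $\bbar$ is the supremum of these depths.
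For $b\in(0,\bbar)$, call a final placement $B$ \emph{admissible} if its depth is $b$.

Let $r_0$ be the infimum of the length of $B\cap I$ over admissible $B$.
For a deepest point $y$ of an admissible $B$, take the arc in which $B$ meets the circle of radius $b$ about $y$.
Let $a_0$ be the infimum of the distance between the ends of such an arc.
\end{defn}

\noindent Clearly $r_0\le\rbar$ and $a_0\le2b$.
The printed theorem claims safety of the $(r_0,a_0)$-discretization whenever $b\in(0,\bbar)$ and $X_0\cap\Xo=\emptyset$.
It is a claim about arbitrary dynamics, and its proof uses only that the motion is rigid and continuous.
Accordingly, we say that it \emph{holds for $(X_0,b)$} if, for every obstacle disjoint from $X_0$, each motion that misses this discretization also misses the obstacle.

\subsection{Necessity of the Corrections}\label{sec:sharp}

\begin{prop}\label{prop:compare}
Fix $X_0$ and $b>0$.
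\begin{enumerate}
\item[(a)] If $b<\bbar$, then $r_0\le r_*$.
\item[(b)] Suppose $0<a<\pi b$ and $2b\sin(a/2b)>c_*$.
Then there is an obstacle satisfying (S1), and a straight translation that hits it while meeting $\partial\Xb$ only in the relative interior of one boundary arc, whose length is less than $a$.
\item[(c)] Suppose $X_0$ contains no disk of radius $b$.
Then there is an obstacle disjoint from $X_0$, and a straight translation that hits it without meeting $\partial\Xb$.
\end{enumerate}
\end{prop}

\begin{cor}\label{cor:full}
Let $b\in(0,\bbar)$, and suppose $r_0,a_0>0$, so that the printed discretization is defined.
The printed theorem holds for $(X_0,b)$ if and only if $(r_0,a_0)$ satisfies \eqref{eq:spacing} and $X_0$ contains a disk of radius $b$.
In that case it is an instance of Theorem \ref{thm:main}.
\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{thm:main} with (S2).
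For necessity, $r_0\le r_*$ by (a), and $a_0\le 2b<\pi b$.
If either remaining condition fails, then (b) or (c) gives a collision in which no sample is touched.
\end{proof}

\subsection{Example Footprints}\label{sec:examples}

\begin{ex}[Rectangle]\label{ex:rect}
If $X_0$ is a rectangle of width $W$ and $b<W/2$, then $r_*\ge2b$ and $c_*\ge\sqrt2\,b$.
\end{ex}

\begin{ex}[Disk]\label{ex:disk}
If $X_0$ is a disk of radius $\rho$ and $b<\rho$, then $r_*\ge2\sqrt{2\rho b-b^2}$ and $c_*\ge2b\sqrt{1-b^2/(4\rho^2)}$.
\end{ex}

\noindent These lower bounds are exactly the spacings $r$ and $a$ of \cite[Examples 66 and 67]{rtd}, and both footprints contain a disk of radius $b$.
So Theorem \ref{thm:main} gives the printed guarantee for both.

\begin{ex}[A footprint for which the printed theorem fails]\label{ex:counter}
Let
\[
X_0=\big([-2,0]\times[-1,1]\big)\cup E,\qquad E=\{x: (x_1/1.1)^2+x_2^2\le1\},\qquad b=1.05.
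\]
This is a square with a half-ellipse as its nose.
Here $b<\bbar$, but only the nose can reach depth $b$ in Definition \ref{def:printed}.
So the square corners play no part in $a_0$, and $a_0>1.6\,b$.

Let $\Xo$ be a triangle with a vertex $v$ of interior angle $\pi-1.6$.
The cone of outward normals at $v$ has opening $1.6>\pi/2$.
It meets $\partial\Xb$ in an arc of length $1.6\,b$, which is sampled only at its ends.
Starting far away, drive a square corner of the robot symmetrically along the axis of this cone.
The robot stays in the interior of the cone until the corner hits $v$, so it touches no sample.

The same footprint contains no disk of radius $b$.
By Proposition \ref{prop:compare}(c), the printed starting condition is therefore also insufficient for it, however fine the sampling.
\end{ex}

\section{Conclusion}

This paper proves a corrected form of RTD's obstacle discretization theorem, for convex planar robots and static polygonal obstacles, by means of one integer invariant.
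The printed segment spacing needs no change.
The chords of the curved gaps must be at most $c_*$, and a footprint that contains no disk of radius $b$ needs a stronger starting condition, such as (S1).
Neither correction affects the published spacings for rectangular or circular robots.

\appendix

\section{Proofs from Section \ref{sec:safety}}\label{app:safety}

This appendix proves Lemma \ref{lem:spacing}, Lemma \ref{lem:invariant}, and Theorem \ref{thm:main}.
Here and in Appendix \ref{app:compare}, we draw each funnel with its mouth horizontal and $w$ above it.
A point of $B$ is then inserted exactly when it lies on or above the line of the mouth.

\subsection{Proof of Lemma \ref{lem:spacing}}

\emph{Upper bounds.}
Since $d(z,\{p,q\})\ge d(z,[p,q])$, we have $c_*\le r_*$.
Place $B$ in an open vertical strip of width $\rbar+\varepsilon$, and let $[p,q]$ span the strip at distance $b$ below $B$.
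For $w$ high enough on the midline of the strip, $pqw$ is a funnel in which all of $B$ is inserted.
Hence $r_*\le\rbar$.

\emph{Non-attainment.}
Take a funnel and a point $z$ that compete in either infimum.
Raise $B$ slightly within $\Omega$, so that $z$ is above the mouth and the relevant distance exceeds $b$.
A slightly higher horizontal section of $\Delta$ is then a shorter mouth that still competes.

\emph{Positivity.}
This step only shows that \eqref{eq:spacing} can be satisfied.
Horizontal sections of $\Delta$ are no longer than the mouth, so
\begin{equation}\label{eq:disk}
\text{if $B$ contains a disk of radius $\sigma$ with inserted center, then } |p-q|\ge2\sigma.
\end{equation}
Let $B$ have diameter $D$ and contain a disk with center $o$ and radius $\rho>0$.
Suppose $z$ is inserted, $d(z,\{p,q\})\ge b$, and $|p-q|<\min(b,2\rho)$.
By \eqref{eq:disk}, $o$ is not inserted, so $[z,o]$ meets the mouth at a point $x=z+s(o-z)$.
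Here $sD\ge|x-z|\ge b/2$.
By convexity, $B$ contains the disk of radius $s\rho$ about $x$, so $|p-q|\ge\rho b/D$ by \eqref{eq:disk}.
Thus $c_*\ge\min(b,2\rho,\rho b/D)>0$. \qed

\subsection{Proof of Lemma \ref{lem:invariant}}

Write $\nu=\nu_B$.
For $p\in X_p$, let $L_p$ be the line through $p$ perpendicular to $\nu(p)$.
By \eqref{eq:sep}, it misses $B$.

(i) Let $[p,q]$ be a link.
If $\nu(p)$ and $\nu(q)$ pointed in opposite directions, \eqref{eq:sep} would put $B$ strictly between the parallel lines $L_p$ and $L_q$.
This would give $\rbar<|p-q|$, which is excluded.
So each angle in $N(B)$ is defined.
Since the links form closed polygons, $N(B)$ is an integer.
Along a motion, $\nu_{B_t}(p)=p-R_tP_{X_0}(R_t^{-1}p)$ is continuous in $t$.
So $N(B_t)$ is continuous, and hence constant.

(ii) For $p\in X_p$, put $\varepsilon_p=\angle(p-z,\nu(p))$.
By \eqref{eq:sep}, $|\varepsilon_p|<\pi/2$.
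For each link, put
\[
\varphi=\angle(p-z,\,q-z),\qquad \psi=\varphi+\varepsilon_q-\varepsilon_p .
\]
The terms $\varepsilon_p$ cancel around the fence, so the numbers $\psi$ sum to $2\pi\wind(z)$.
Also $\psi\equiv\angle(\nu(p),\nu(q))$ modulo $2\pi$, and in particular $|\psi|\neq\pi$.
It therefore suffices to show that $|\psi|<\pi$ for every link.

Suppose not.
After exchanging the names $p$ and $q$ if necessary, $\psi>\pi$, and so $\varphi>0$.
Draw $[p,q]$ from left to right; then $z$ lies above it.
Let $\alpha$ and $\beta$ be the angles of the triangle $pqz$ at $p$ and $q$, so that $\alpha+\beta=\pi-\varphi$.
The vectors $\nu(p)$ and $\nu(q)$ have polar angles $\pi+\alpha+\varepsilon_p$ and $-\beta+\varepsilon_q$.
So $L_p$ and $L_q$ have directions with polar angles $\alpha'$ and $\pi-\beta'$, where
\[
\alpha'=\alpha+\tfrac\pi2+\varepsilon_p>\alpha,\qquad
\beta'=\beta+\tfrac\pi2-\varepsilon_q>\beta,\qquad
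\alpha'+\beta'=2\pi-\psi<\pi .
\]
Hence the two lines meet at a point $w$ above the link.
The triangle $pqw$ has base angles $\alpha'$ and $\beta'$, so it contains $z$.
The connected set $B$ contains $z$ and misses both lines, so it lies in the open angular region at $w$.
Thus $z$ is inserted in a funnel whose mouth is a link, contrary to hypothesis. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{The fence.}
By \eqref{eq:spacing} and Lemma \ref{lem:spacing}, every link has length at most $r_*\le\rbar$, and the link of a curved gap has length at most $c_*$.
A curved gap $G$ is shorter than a semicircle, so every point of $\conv G$ is at distance less than $b$ from $G$, measured along a radius.
Hence $\conv G$ misses $\Xo$.
It also lies in the disk of radius $b$ about a vertex of $\Xo$, and so in $\Xb$.
The gaps can therefore be straightened into their links within $\Xb\setminus\Xo$.
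It follows that
\begin{equation}\label{eq:wind}
\wind(z)=1\ \text{ for } z\in\Xo,\qquad \wind(z)=0\ \text{ for } z\notin\Xb,
\end{equation}
and that none of these points lies on a link.

\emph{At the start, $N(X_0)=0$.}
Under (S1), let $z$ be any point of $X_0$.
Under (S2), let $z$ be the center of the disk.
In both cases $z\notin\Xb$.
By Lemma \ref{lem:invariant}(ii) and \eqref{eq:wind}, it suffices to rule out that $z$ is inserted in a funnel $pqw$ whose mouth is a link.

Under (S1), $X_0$ misses the mouth, so it would lie in the interior of the triangle.
It would then lie strictly between the line $pw$ and its parallel through $q$, giving $|p-q|>\rbar$.
Under (S2), the top point of the disk would be inserted at distance at least $b$ from the mouth, giving $|p-q|>r_*$ by Lemma \ref{lem:spacing}.
Both are impossible.

\emph{In a collision, $N(B)=1$.}
Let $B$ be a placement that misses $X_p$, and let $z\in B\cap\Xo$.
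Then $z$ is at distance at least $b$ from every gap.
Suppose $z$ were inserted in a funnel whose mouth is a link $[p,q]$.
Lemma \ref{lem:spacing} would give $|p-q|>r_*$ for a straight gap and $|p-q|>c_*$ for a curved gap, and both are impossible.
So $N(B)=\wind(z)=1$ by Lemma \ref{lem:invariant}(ii) and \eqref{eq:wind}.

By Lemma \ref{lem:invariant}(i), a motion that misses $X_p$ has $N(B_t)=0$ for all $t$, so it misses $\Xo$.
Finally, if $k\notin\pi_K(X_p)$, then every motion for $k$ stays in $F_k$ and so misses $X_p$.
Hence $k\in\Ks$. \qed

\section{Proofs from Section \ref{sec:compare}}\label{app:compare}

This appendix states two elementary lemmas, then proves Proposition \ref{prop:compare} and verifies the examples.

\subsection{Geometric Tools}

\begin{lem}\label{lem:altitude}
The infima $r_*$ and $c_*$ do not change if we allow only funnels whose angles at $p$ and $q$ are at most $\pi/2$.
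\end{lem}

\begin{proof}
Suppose the angle at $p$ is obtuse, and let $z$ be inserted.
Let $p'$ be the foot of the perpendicular from $q$ to the line $wp$; it lies beyond $p$.
Then $p'qw$ is a funnel of the allowed kind that contains $pqw$ and has a shorter mouth.
Every segment from $z$ to $[p',q]$ meets $[p,q]$, so $d(z,[p',q])\ge d(z,[p,q])$.
In coordinates with $p'=(0,0)$, $q=(\lambda,0)$, $p=(0,\mu)$, and $\lambda,\mu>0$, we have $z_1/\lambda+z_2/\mu\ge1$.
So $z_1\ge\lambda/2$ or $z_2\ge\mu/2$, which means $|z-p'|\ge|z-q|$ or $|z-p'|\ge|z-p|$.
Hence $d(z,\{p',q\})\ge d(z,\{p,q\})$.
\end{proof}

\begin{lem}\label{lem:lens}
Let $0<h<\rho$, $p=(-h,0)$, $q=(h,0)$, and $v=(0,\sqrt{\rho^2-h^2})$.
Suppose $y$ satisfies
\begin{equation}\label{eq:over}
|y_1|<h,\qquad y_2>0,\qquad d(y,\{p,q\})>\rho.
\end{equation}
If $x_2\le0$ and $|x-y|\le\rho$, then $|x-v|<\rho$.
\end{lem}

\begin{proof}
We have $|x_1|<h$, since otherwise $|x-y|\ge d(y,\{p,q\})>\rho$.
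Also $y_2>v_2$ by \eqref{eq:over}.
So the affine function $\xi\mapsto|\xi-v|^2-|\xi-y|^2$ increases with $\xi_2$.
It is negative at $p$ and $q$, hence on $[p,q]$, and hence at $x$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

To \emph{withdraw} $B$ from a funnel is to translate it in the direction from $w$ to the midpoint of the mouth.
This keeps $B$ inside $\Omega$ and takes it arbitrarily far below the mouth.

(a) Take a funnel as in Lemma \ref{lem:altitude} with an inserted point $z$ such that $d(z,[p,q])\ge b$.
We must show $r_0\le|p-q|$, and we may assume $|p-q|<\rbar$.
Since $z$ lies directly over the mouth, its height is at least $b$.
Extend the mouth to a segment $I$ of length $\rbar$.
Withdraw $B$ until it is below the mouth, then reverse this translation until the depth is $b$.
The robot meets the line of $I$ only strictly between $p$ and $q$.
It still meets that line at the end, because $\Delta$ lies in a strip of width less than $\rbar$.
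So the final placement is admissible, and $r_0\le|p-q|$.

(b) Take a funnel as in Lemma \ref{lem:altitude} with $|p-q|=2h<2b\sin(a/2b)$ and an inserted point $z$ such that $d(z,\{p,q\})\ge b$.
Use the notation of Lemma \ref{lem:lens} with $\rho=b$.
After raising $B$ slightly, $z$ satisfies \eqref{eq:over}.
Let $O_1$ be a triangle containing $z$, so small that all its points satisfy \eqref{eq:over}.
Fix $H>\max(v_2,w_2)$, and put
\[
O_2=\{x: v_2+h|x_1|/v_2\le x_2\le H\},\qquad \Xo=O_1\cup O_2 .
\]
The edges of the triangle $O_2$ at $v$ are perpendicular to $p-v$ and $q-v$.
So buffering $O_2$ produces at $v$ the minor arc $G$ from $p$ to $q$, whose length is less than $a$.
The buffered $O_2$ meets the half-plane $x_2\le0$ exactly in $\conv G$.
By Lemma \ref{lem:lens}, the buffered $O_1$ meets this half-plane only within $(\conv G)\setminus G$.
Thus $G$ is a whole arc of $\partial\Xb$, and no other boundary point lies below the line of the mouth.

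Every point of $\Delta\setminus\{p,q\}$ is at distance less than $b$ from the segment $\{0\}\times[v_2,H]\subset O_2$, so it is interior to $\Xb$.
Therefore $\Omega\cap\partial\Xb\subseteq G\setminus\{p,q\}$.
Withdraw $B$ until it misses $\Xb$, and move the whole picture so that this placement is $X_0$.
The reverse translation stays in $\Omega$ and ends in a placement containing $z\in\Xo$.

(c) By compactness, some convex polygon $P$ contains $X_0$ in its interior and still contains no disk of radius $b$.
Let $\Xo$ be a large square with the interior of $P$ removed; this is a finite union of polygons.
Every point of $P$ is at distance less than $b$ from $\partial P\subset\Xo$, so $P$ misses $\partial\Xb$.
Translate the robot until it touches $\partial P$. \qed

\subsection{Verification of the Examples}

\emph{Example \ref{ex:rect}.}
It suffices to consider funnels with an inserted point and $|p-q|<W$.
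By \eqref{eq:disk}, the center of the rectangle is not inserted.
The mouth is too short to meet two opposite sides, so the inserted set is a corner point or a right triangle with its hypotenuse in $[p,q]$.
By Thales' theorem, this set lies in the disk with diameter $[p,q]$.
Thus each inserted $z$ has $d(z,[p,q])\le|p-q|/2$ and $d(z,\{p,q\})\le|p-q|/\sqrt2$, which gives both bounds.

\medskip
\emph{Example \ref{ex:disk}.}
It suffices to consider funnels with an inserted point and $|p-q|=2h<2\rho$.
By \eqref{eq:disk}, the center is below the line of the mouth, and the disk meets that line strictly between $p$ and $q$.
Apply Lemma \ref{lem:lens}, reflected in that line, with $y$ the center.
It shows that each inserted $z$ lies over the mouth at height at most $s=\rho-\sqrt{\rho^2-h^2}$.
So $d(z,[p,q])\le s$ and $d(z,\{p,q\})^2\le h^2+s^2=2\rho s$.
Competing for $r_*$ therefore requires $s\ge b$, and competing for $c_*$ requires $s\ge b^2/(2\rho)$.
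Since $h^2=2\rho s-s^2$ increases with $s$ on $[0,\rho]$, both bounds follow.

\medskip
\emph{Example \ref{ex:counter}.}
It remains to check that $b<\bbar$ and $a_0>1.6\,b$.
We have $\rbar=2$, and pushing the nose straight in shows that $\bbar\ge1.1>b$.

Take an admissible placement, and let $u$ be the unit direction of increasing depth in the robot's frame.
The section of the robot by the line of $I$ has length at most $2$.
Suppose $u=(-\cos\theta,\pm\sin\theta)$ with $0\le\theta\le\pi/2$, so that the corner $(-2,\pm1)$ is deepest.
\begin{itemize}
\item If $0<\theta<\pi/2$, then, since $b<\sqrt2$, the line either crosses two opposite sides of the square obliquely, or cuts off that corner along a segment of length $b/(\sin\theta\cos\theta)\ge2b$.
Either way the section is longer than $2$.
\item If $\theta=\pi/2$, the section runs through both the square and the nose, so it is longer than $2$.
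\item If $\theta=0$, the line crosses both edges $x_2=\pm1$ at interior points.
It also does so shortly before the final time, when the section must be shorter than $2$.
\end{itemize}
Each case is impossible.
So $u_1>0$, and the deepest point $y$ lies on the nose.

The least radius of curvature of $E$ is $1/1.1>0.9$.
By Blaschke's rolling theorem \cite[Section 3.2]{schneider}, a smooth planar convex body whose radii of curvature are all at least $\sigma$ contains a disk of radius $\sigma$ through each boundary point.
So each point of $\partial X_0$ with $x_1\ge-1.05$ lies on a disk of radius $0.9$ inside $X_0$; on the straight edges this is immediate.
It follows that $y$ is not on the normal at any other boundary point within distance $b$ of $y$, since $y$ would be interior to the corresponding disk.
The circle of radius $b$ about $y$ therefore crosses $\partial X_0$ exactly twice, and meets $X_0$ in one arc.
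This arc is at most a semicircle, by convexity, and it contains the arc cut out by the disk of radius $0.9$ through $y$.
Hence
\[
a_0\ \ge\ 2b\sqrt{1-(b/1.8)^2}\ =\ \frac{\sqrt{95}}{6}\,b\ >\ 1.6\,b .
\]

\end{document}
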